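# Convergence order of the semi-smooth Newton method for a regularized minimum effort problem: every target, almost every cost parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-smooth Newton method of Clason, Ito and Kunisch for a regularized elliptic minimum effort problem is known to converge locally superlinearly. We consider distributed control in two or three dimensions and fix an arbitrary nonzero target in $L^2$ and a regularization parameter $\beta>0$. We prove that the unmodified method converges locally with some q-order larger than one for all cost parameters $\alpha$ outside a set of Hausdorff dimension zero. Outside a set of dimension at most $1/4$, it has every q-order below $9/8$. No strict complementarity or other condition on the solution is assumed. With a line search, the same orders are reached from every starting point. Examples show that the exceptional parameters can be dense in an interval, and that $9/8$ cannot be replaced by a number above $3/2$.

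**Mathematics Subject Classification.** 49M15, 49J52, 49K20, 28A78.

**Keywords.** Minimum effort, semi-smooth Newton method, q-order, strict complementarity, sublevel set estimate.

## 1. Introduction

The subject of this paper is the problem

$$
\begin{cases}\displaystyle\min_{c\ge0,\ u\in L^\infty}\ J_\beta(y,u,c)=\frac12\|y-z\|_{L^2}^2+\frac{\beta c}{2}\|u\|_{L^2}^2+\frac\alpha2c^2\\ \text{s.t. } Ay=cu\ \text{ in }\Omega,\qquad \|u\|_{L^\infty}\le1,\end{cases}\tag{$\mathcal P_\beta$}
$$

where $\alpha,\beta>0$, $z\in L^2(\Omega)$, and $A$ is a second order elliptic operator on a bounded domain $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$. Clason, Ito and Kunisch [4] introduced it as a regularization of the minimum effort problem, in which the control $cu$ is penalized by its squared $L^\infty$ norm. In terms of the adjoint state $p$, the optimality system is

$$
AA^*p+c\operatorname{sign}_\beta(p)=Az,\qquad \alpha c-N(p)=0.\tag{OS}
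$$

Here $\operatorname{sign}_\beta(t)=\max(-1,\min(1,t/\beta))$ is the derivative of the Huber function $|t|_\beta=\max_{|s|\le1}(st-\beta s^2/2)$, and $N(p)=\int_\Omega|p|_\beta\,dx$. The main result of [4], Theorem 4.2, states that the semi-smooth Newton method for (OS) converges locally superlinearly. It gives no order of convergence.

In function space, an order is usually obtained by assuming a quantitative form of strict complementarity. For (OS), this assumption reads

$$
\big|\{x\in\Omega:\ \big||p(x)|-\beta\big|\le\varepsilon\}\big|\le K\varepsilon^\kappa\qquad\text{for all }\varepsilon>0.\tag{1.1}
$$

Such conditions go back to Ulbrich [16], and the resulting rates were sharpened by Schiela [13]. For box constraints, Hinze and Vierling [8] combine a condition of this type with a dual line search and obtain order $3/2$. D. Wachsmuth [17] removes the condition from that globalization, with superlinear convergence as the conclusion. The method of [1] has global rates and is locally superlinear under semi-smoothness. For unregularized bang-bang problems, superlinear convergence is proved in [18] under a nondegeneracy condition on the switching set.

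Condition (1.1) concerns the unknown solution, and it can fail. We show that for each target it fails only for very few values of $\alpha$. Our main result, Theorem 4.2, holds under the assumptions on $A$ and $\Omega$ in Section 2 and reads as follows.

> For every $z\in L^2(\Omega)\setminus\{0\}$, $\beta>0$ and $0<\kappa<1/8$, the Newton iteration of [4] converges locally with q-order $1+\kappa$ for all $\alpha>0$ outside a set of Hausdorff dimension at most $\kappa/(1-4\kappa)$.

The target is neither perturbed nor assumed to be smooth. We know of no earlier result of this kind. The exceptional set depends on $z$ and $\beta$, and we claim no uniformity as $\beta\to0$.

The proof uses the fact that the optimal bound $c$ moves with $\alpha$. When the systems (OS) for two parameters are subtracted, the target cancels. The difference quotient of the adjoint states solves a fourth order equation whose source is close to $\pm1$ where $p$ is close to $\pm\beta$. Such a solution cannot be small on a large set. Hence the sets where $p$ is close to $\beta$ overlap little for different $\alpha$, and likewise for $-\beta$, so most of these sets are small.

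The passage from small overlaps to small sets adapts Córdoba's $L^2$ argument [5] and Kaufman's energy method [9]. Sublevel set estimates under differential inequalities are studied in [3, 15]. Our proof of the version needed here combines a blow-up argument in the manner of Simon [14] with an induction over subcubes, as used in [10]. Generic regularity along one-parameter families is also known for the obstacle problem [6]. That theory relies on an ordering of the solutions, which is not available for (OS).

Section 2 treats well-posedness, and Section 3 establishes (1.1) for most $\alpha$. Section 4 contains the local convergence theorem and its global counterpart. The examples in Section 5 limit possible improvements. The sublevel set estimate is proved in Appendix A.

## 2. Well-posedness and optimality system

Throughout, $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain and

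$$
Ay=-\sum_{j}\partial_j\Big(\sum_k a_{jk}\partial_ky+d_jy\Big)+\sum_jb_j\partial_jy+d_0y .
$$

We assume that the coefficients $a_{jk}\in C(\overline\Omega)$ are uniformly elliptic, that $b_j,d_j,d_0\in L^\infty(\Omega)$, and that $A:H^1_0(\Omega)\to H^{-1}(\Omega)$ is an isomorphism. The adjoint $A^*$ has the same properties. By [7, Thms. 8.15, 8.29], there is $\gamma\in(0,1)$ such that $A^{-1}$ and $A^{-*}$ are bounded from $L^2(\Omega)$ to $C^{0,\gamma}(\overline\Omega)$.

We use the Hilbert space

$$
V=\{p\in H^1_0(\Omega):A^*p\in L^2(\Omega)\},\qquad\|p\|_V=\|A^*p\|_{L^2}.
$$

Then $V\hookrightarrow C^{0,\gamma}(\overline\Omega)$, and $L^1(\Omega)$ maps continuously into $V^*$. Under the additional regularity assumed in [4], one has $V=H^2\cap H^1_0$. We need this only in Section 5.

For $v\in L^2$, we read $Av\in V^*$ as the functional $\varphi\mapsto\langle v,A^*\varphi\rangle$. If $Av=f\in L^2$ in this sense, then $v=A^{-1}f$. The first equation of (OS) is posed in $V^*$. Define

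$$
\Phi(p)=\frac12\|A^*p-z\|_{L^2}^2+\frac1{2\alpha}N(p)^2 .
$$

Uniqueness for $(\mathcal P_\beta)$ is shown in [4, Prop. 3.1] for large $\alpha$. A standard duality argument gives it for all $\alpha$.

**Proposition 2.1.** *For all $\alpha,\beta>0$ and $z\in L^2$, system (OS) has a unique solution $(p_\alpha,c_\alpha)\in V\times\mathbb R$. The function $p_\alpha$ minimizes $\Phi$, and $\|p_\alpha\|_V\le\|z\|_{L^2}$. If $z\ne0$, then $c_\alpha>0$ and $(z-A^*p_\alpha,\operatorname{sign}_\beta(p_\alpha),c_\alpha)$ is the unique solution of $(\mathcal P_\beta)$.*

*Proof.* Since $N$ is nonnegative, convex and $C^1$, the functional $\Phi$ is $C^1$ and strongly convex with modulus one. System (OS) is equivalent to $\Phi'(p)=0$ and $c=N(p)/\alpha$. This gives existence and uniqueness, and testing with $p_\alpha$ gives the bound. If $c_\alpha=0$, then $p_\alpha=0$ and hence $z=0$.

For feasible $(y,u,c)$ and $p=p_\alpha$, the identity $\langle y,A^*p\rangle=c\langle u,p\rangle$ yields

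$$
\begin{aligned}J_\beta(y,u,c)={}&\tfrac12\|z\|_{L^2}^2-\Phi(p)+\tfrac12\|y-z+A^*p\|_{L^2}^2+\tfrac\alpha2(c-c_\alpha)^2\\&+c\Big(N(p)-\langle u,p\rangle+\tfrac\beta2\|u\|_{L^2}^2\Big).\end{aligned}
$$

The last three terms are nonnegative. If $c_\alpha>0$, they vanish simultaneously exactly at the stated triple, which is feasible by (OS). □

Let $p$ and $p'$ be the solutions for the data $(z,\alpha)$ and $(z',\alpha')$. Strong convexity gives $\|p-p'\|_V\le\|\Phi'(p')\|_{V^*}$, and therefore

$$
\|p-p'\|_V\le\|z-z'\|_{L^2}+C\Big|\frac1\alpha-\frac1{\alpha'}\Big|\,\|z'\|_{L^2},\tag{2.1}
$$

where $C$ depends only on $A$ and $\Omega$.

## 3. Almost degenerate sets

Fix $\beta>0$, $R>0$ and a compact interval $J\subset(0,\infty)$, and let $\|z\|_{L^2}\le R$. In Sections 3 and 4, unless stated otherwise, $C$ denotes constants that depend only on $A,\Omega,\beta,R,J$ and the exponents involved. Set

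$$
E^\pm_\alpha(\varepsilon)=\{x\in\Omega:|p_\alpha(x)\mp\beta|\le\varepsilon\},\qquad K_\kappa(\alpha)=\sup_{\varepsilon>0}\varepsilon^{-\kappa}\,|E_\alpha^+(\varepsilon)\cup E_\alpha^-(\varepsilon)| .
$$

Thus (1.1) means $K_\kappa(\alpha)<\infty$. By (2.1), the map $(\alpha,x)\mapsto p_\alpha(x)$ is continuous. Since the supremum can be restricted to rational $\varepsilon$, the function $K_\kappa$ is Borel measurable.

Our main tool is the following estimate, which is proved in Appendix A.

**Proposition 3.1.** *Let $\Lambda,\rho>0$ and $0<\sigma<1/4$. Suppose that $w,v\in H^1(\Omega)$ are weak solutions of*

$$
A^*w=v,\qquad Av=f-\theta w\qquad\text{in }\Omega,
$$

*and that $\|w\|_{C^{0,\gamma}}$, $\|f\|_{C^{0,\gamma}}$, $\|v\|_{L^\infty}$ and $\|\theta\|_{L^\infty}$ are at most $\Lambda$. Let*

$$
G=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge\rho,\ |f(x)|\ge1/2\}.
$$

*Then $|\{x\in G:|w(x)|\le\eta\}|\le C\eta^\sigma$ for all $\eta>0$, where $C$ depends only on $A,\Omega,\Lambda,\rho,\sigma$.*

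We apply it to difference quotients with respect to $c$.

**Lemma 3.2.** *Let $0<\sigma<1/4$. For distinct $\alpha,\alpha'\in J$, for $0<\varepsilon\le\beta/2$, and for either choice of sign,*

$$
|E^\pm_\alpha(\varepsilon)\cap E^\pm_{\alpha'}(\varepsilon)|\le C\Big(\frac{\varepsilon}{|\alpha-\alpha'|}\Big)^\sigma .
$$

*Proof.* Denote the two solutions by $(p,c)$ and $(p',c')$, and put $u=\operatorname{sign}_\beta(p)$ and $u'=\operatorname{sign}_\beta(p')$. By Proposition 2.1, we have $0\le c,c'\le C$ and $\|p'\|_{C^{0,\gamma}}\le C$.

We may assume that the intersection is nonempty. At each of its points, $|p'|\ge\beta/2$ and $|u'|\ge1/2$. As $p'$ vanishes on $\partial\Omega$, these points have distance at least $\rho=1/C$ from the boundary. Moreover, $|p'|\ge\beta/4$ on a ball of radius $1/C$, so $c'=N(p')/\alpha'\ge1/C$.

Subtracting the optimality systems gives

$$
AA^*(p-p')+c(u-u')=(c'-c)u',\tag{3.1}
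$$

$$
(\alpha-\alpha')c'=\alpha(c'-c)+N(p)-N(p').\tag{3.2}
$$

Test (3.1) with $p-p'$. Monotonicity of $\operatorname{sign}_\beta$ yields $\|p-p'\|_V\le C|c-c'|$. Since $N$ is Lipschitz on $V$, equation (3.2) then implies

$$
|\alpha-\alpha'|\le C|c-c'|.\tag{3.3}
$$

In particular, $c\neq c'$.

Define $w=(p-p')/(c'-c)$ and $v=A^*w$. Let $\theta=c(u-u')/(p-p')$ where $p\ne p'$, and $\theta=0$ elsewhere. Then $\|w\|_V\le C$ and $0\le\theta\le c/\beta$, and (3.1) becomes $Av=u'-\theta w$. Hence $v\in H^1_0$ and $\|v\|_{L^\infty}\le C$, so Proposition 3.1 applies with $f=u'$. The intersection lies in $G$, and on it $|w|\le2\varepsilon/|c-c'|\le C\varepsilon/|\alpha-\alpha'|$ by (3.3). □

**Proposition 3.3.** *Let $0<\kappa<1/8$. Then*

$$
\dim_H\{\alpha>0:K_\kappa(\alpha)=\infty\}\le\frac{\kappa}{1-4\kappa},\tag{3.4}
$$

$$
|\{\alpha\in J:K_\kappa(\alpha)>\lambda\}|\le C\lambda^{-1/2}\qquad\text{for all }\lambda\ge1 .\tag{3.5}
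$$

*Proof.* Since $\kappa<1/8$, we can choose $t$ with $\kappa/(1-4\kappa)<t<1/4$. Then $\kappa(1+4t)<t$, so there is $\sigma\in(t,1/4)$ with

$$
2\nu:=t-\kappa(1+t/\sigma)>0 .
$$

Let $\mu$ be a finite Borel measure on $J$ with finite energy $I=\iint|\alpha-\alpha'|^{-t}\,d\mu\,d\mu$.

Fix a sign, $\varepsilon\le\beta/2$ and $m>0$, and write $E_\alpha=E^\pm_\alpha(\varepsilon)$. Put

$$
B=\{\alpha\in J:|E_\alpha|\ge m\},\qquad F(x)=\int_B\frac{\mathbf 1_{E_\alpha}(x)}{|E_\alpha|}\,d\mu(\alpha).
$$

For distinct $\alpha,\alpha'\in B$, Lemma 3.2 and the inequality $\min(a,b)\le a^{1-t/\sigma}b^{t/\sigma}$ give

$$
\frac{|E_\alpha\cap E_{\alpha'}|}{|E_\alpha||E_{\alpha'}|}\le\min\Big\{\frac1m,\ \frac{C\varepsilon^\sigma}{m^2|\alpha-\alpha'|^\sigma}\Big\}\le\frac{C\,m^{-1-t/\sigma}\,\varepsilon^t}{|\alpha-\alpha'|^t}.
$$

By Fubini's theorem and the Cauchy–Schwarz inequality,

$$
\mu(B)^2=\Big(\int_\Omega F\,dx\Big)^2\le|\Omega|\int_\Omega F^2\,dx\le C\,I\,m^{-1-t/\sigma}\varepsilon^t .
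$$

For $m=\lambda\varepsilon^\kappa$ with $\lambda\ge1$, this yields $\mu(B)\le CI^{1/2}\lambda^{-1/2}\varepsilon^\nu$.

We sum this estimate over both signs and over $\varepsilon=2^{-i}\beta$, $i\ge1$. If $\alpha$ belongs to none of the corresponding sets $B$, then $K_\kappa(\alpha)\le C\lambda$. This follows from monotonicity in $\varepsilon$ for $\varepsilon\le\beta/2$, and from $|\Omega|<\infty$ for larger $\varepsilon$. Therefore

$$
\mu(\{K_\kappa>C\lambda\})\le CI^{1/2}\lambda^{-1/2}.\tag{3.6}
$$

Lebesgue measure on $J$ has finite energy, which proves (3.5).

By Frostman's lemma [11, Chap. 8], every Borel set of dimension larger than $t$ carries a probability measure with $I<\infty$. By (3.6), the set $\{\alpha\in J:K_\kappa(\alpha)=\infty\}$ carries no such measure, so its dimension is at most $t$. Letting $t\downarrow\kappa/(1-4\kappa)$ and exhausting $(0,\infty)$ by countably many intervals proves (3.4). □

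## 4. Solution of the optimality system

### 4.1. Semi-smooth Newton method

Write $\xi=(p,c)\in V\times\mathbb R$ and $\xi_\alpha=(p_\alpha,c_\alpha)$, and let $\chi_p$ be the characteristic function of $\{|p|\le\beta\}$. Set

$$
T(\xi)=\begin{pmatrix}AA^*p+c\operatorname{sign}_\beta(p)-Az\\ \alpha c-N(p)\end{pmatrix},\qquad M(\xi)\begin{pmatrix}\delta p\\ \delta c\end{pmatrix}=\begin{pmatrix}AA^*\delta p+\frac c\beta\chi_p\,\delta p+\operatorname{sign}_\beta(p)\,\delta c\\ \alpha\,\delta c-\langle\operatorname{sign}_\beta(p),\delta p\rangle\end{pmatrix}.
$$

The iteration of [4] is

$$
\xi^{k+1}=\mathcal N(\xi^k),\qquad\mathcal N(\xi)=\xi-M(\xi)^{-1}T(\xi).\tag{4.1}
$$

As in [4, Prop. 4.1], the off-diagonal terms cancel in the quadratic form of $M(\xi)$. For $c\ge0$, the Lax–Milgram lemma therefore gives $\|M(\xi)^{-1}\|\le\max(1,1/\alpha)$. If $z\ne0$, then $c_\alpha>0$ and $\mathcal N$ is defined near $\xi_\alpha$.

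We say that (4.1) *has order $1+\kappa$ at $\alpha$* if

$$
\|\mathcal N(\xi)-\xi_\alpha\|=O(\|\xi-\xi_\alpha\|^{1+\kappa})\qquad\text{as }\xi\to\xi_\alpha\text{ in }V\times\mathbb R .
$$

For $\kappa>0$, all Newton sequences starting close to $\xi_\alpha$ then converge to it with q-order at least $1+\kappa$. The next lemma is the known mechanism from [13, 16], adapted to (OS).

**Lemma 4.1.** *Let $z\ne0$, $0<\kappa\le1$ and $K_\kappa(\alpha)<\infty$. Then (4.1) has order $1+\kappa$ at $\alpha$.*

*Proof.* The functions $\chi_p$ and $\chi_{p_\alpha}$ can differ only where $\big||p_\alpha|-\beta\big|\le\|p-p_\alpha\|_{L^\infty}$. Hence

$$
\|\chi_p-\chi_{p_\alpha}\|_{L^1}\le CK_\kappa(\alpha)\|p-p_\alpha\|_V^\kappa .\tag{4.2}
$$

Multiplication by $g\in L^1$ maps $V$ to $V^*$ with norm at most $C\|g\|_{L^1}$, and $\operatorname{sign}_\beta$ is Lipschitz. It follows that $\|M(\xi)-M(\xi_\alpha)\|=O(\|\xi-\xi_\alpha\|^\kappa)$.

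Put $e=\xi-\xi_\alpha$. The fundamental theorem of calculus, applied pointwise in $\Omega$, gives

$$
M(\xi)(\mathcal N(\xi)-\xi_\alpha)=M(\xi)e-T(\xi)+T(\xi_\alpha)=\int_0^1\big[M(\xi)-M(\xi_\alpha+se)\big]e\,ds,\tag{4.3}
$$

where the integral is understood weakly. The right side is $O(\|e\|^{1+\kappa})$. □

**Theorem 4.2.** *Let $z\in L^2(\Omega)\setminus\{0\}$ and $\beta>0$. For every $0<\kappa<1/8$,*

$$
\dim_H\{\alpha>0:\ \text{(4.1) does not have order }1+\kappa\text{ at }\alpha\}\le\frac\kappa{1-4\kappa}.
$$

*In particular:*

1. *For all $\alpha$ outside a set of Hausdorff dimension zero, (4.1) has some order larger than one.*
2. *For all $\alpha$ outside a set of dimension at most $1/4$, and thus for almost every $\alpha$, (4.1) has every order in $(1,9/8)$.*

*Proof.* The dimension bound follows from Lemma 4.1 and (3.4). The exceptional set in the first assertion is contained in the above set for every $\kappa$, so its dimension is zero. The exceptional set in the second assertion is the union of these sets along a sequence $\kappa\uparrow1/8$. □

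**Remark 4.3.** A countable union does not increase these dimension bounds. Both assertions therefore hold simultaneously for all members of any fixed continuation sequence $\beta_0>\beta_1>\dots$.

If $\alpha$ is prescribed, one may replace it by a uniformly distributed random number in $[\alpha,\alpha+\beta]$. By (2.1), this changes the optimal state by $O(\beta)$ in $L^2$, and every order below $9/8$ then holds with probability one.

### 4.2. Line search

We globalize the method by a line search on $\Phi$, following the approach of [8, 17].

**Algorithm 1.** Choose $p^0\in V$. For $k=0,1,\dots$:

1. Set $\xi^k=(p^k,N(p^k)/\alpha)$ and solve $M(\xi^k)(\delta p,\delta c)=-T(\xi^k)$.
2. Take the largest $t_k\in\{1,\frac12,\frac14,\dots\}$ with $\Phi(p^k+t_k\delta p)\le\Phi(p^k)+\frac{t_k}4\Phi'(p^k)\delta p$.
3. Set $p^{k+1}=p^k+t_k\delta p$.

The estimate (3.5) also controls the time at which fast convergence sets in, uniformly over bounded sets of targets.

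**Theorem 4.4.** *Let $z\in L^2(\Omega)$, $\beta>0$ and $0<\kappa<1/8$. For every $\alpha>0$ and $p^0\in V$, Algorithm 1 converges to $p_\alpha$. For all $\alpha$ outside a set of dimension at most $\kappa/(1-4\kappa)$, which is independent of $p^0$, the steps are eventually full and the convergence has q-order at least $1+\kappa$.*

*Moreover, let $\|z\|_{L^2}\le R$ and let $J\subset(0,\infty)$ be a compact interval. There is a function $k_0:J\to\mathbb N\cup\{\infty\}$ such that, whenever $\|p^0\|_V\le R$,*

$$
\|p^k-p_\alpha\|_V\le\exp\big(-(1+\kappa)^{k-k_0(\alpha)}\big)\qquad\text{for }k\ge k_0(\alpha),
$$

*and $|\{\alpha\in J:k_0(\alpha)>s\}|\le Ce^{-s/C}$ for $s\ge0$. Here $C$ depends only on $A,\Omega,\beta,R,J,\kappa$.*

*Proof.* Choose $R$ and $J$ so that they cover the given data. Eliminating $\delta c$ in step 1 gives $H(p^k)\delta p=-\Phi'(p^k)$, where

$$
H(p)h=AA^*h+\frac{N(p)}{\alpha\beta}\chi_ph+\frac1\alpha\langle\operatorname{sign}_\beta(p),h\rangle\operatorname{sign}_\beta(p).
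$$

As in (4.3), we have $\Phi'(p+h)-\Phi'(p)=\int_0^1H(p+sh)h\,ds$. The operator $H(p)$ is symmetric and satisfies $\langle H(p)h,h\rangle\ge\|h\|_V^2$.

The level set $\{\Phi\le\Phi(p^0)\}$ and the Newton directions on it are bounded by $C$. All trial points thus lie in a fixed ball, on which $\|H\|\le L$ for some $1\le L\le C$. Put $D=-\Phi'(p^k)\delta p=\langle H(p^k)\delta p,\delta p\rangle$. Then

$$
D\ge\|\delta p\|_V^2,\qquad D\ge\frac1L\|\Phi'(p^k)\|_{V^*}^2\ge\frac2L\big(\Phi(p^k)-\Phi(p_\alpha)\big).
$$

Since $\Phi(p^k+t\delta p)\le\Phi(p^k)-tD+Lt^2D/2$ for $0\le t\le1$, we have $t_k\ge1/(2L)$. Each step therefore multiplies $\Phi(p^k)-\Phi(p_\alpha)$ by at most $1-1/(4L^2)$. With $r_k=\|p^k-p_\alpha\|_V$, strong convexity gives

$$
r_k^2\le C\big(1-1/(4L^2)\big)^k.\tag{4.4}
$$

Now suppose that $K=2+K_\kappa(\alpha)$ is finite. By (4.2), there is a constant $1\le C_1\le C$ such that $\|H(p)-H(p')\|\le C_1Kr^\kappa$ for all $p,p'$ in the closed ball of radius $r\le1$ about $p_\alpha$. Set $s_k=C_1Kr_k^\kappa$ and suppose $s_k\le1/3$. The argument of (4.3) gives $\|p^k+\delta p-p_\alpha\|_V\le s_kr_k$. The segment from $p^k$ to $p^k+\delta p$ thus stays in the ball of radius $r_k$, and

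$$
\Phi(p^k+\delta p)\le\Phi(p^k)-\frac D2+\frac{s_k}2\|\delta p\|_V^2\le\Phi(p^k)-\frac D3 .
$$

Hence $t_k=1$, $r_{k+1}\le C_1Kr_k^{1+\kappa}$ and $s_{k+1}\le s_k^{1+\kappa}$.

By (4.4), the condition $s_k\le1/3$ holds at $k=k_0(\alpha):=\lceil C\log K\rceil$. Since $r_k\le s_k$ from then on, the error bound follows. Put $k_0(\alpha)=\infty$ if $K_\kappa(\alpha)=\infty$. The remaining assertions follow from (3.4) and (3.5). □

## 5. Examples

In this section we assume $V=H^2\cap H^1_0$, as in [4]. The two norms are then equivalent. We first show that a measure condition is also necessary for an order of convergence.

**Lemma 5.1.** *Let $z\neq0$ and $\kappa>0$. If (4.1) has order $1+\kappa$ at $\alpha$, then*

$$
\big|\{0<\big||p_\alpha|-\beta\big|\le\varepsilon\}\big|=O(\varepsilon^\kappa)\qquad\text{as }\varepsilon\to0 .
$$

*Proof.* By symmetry it suffices to treat the level $+\beta$. Choose $\varphi\in C_c^\infty(\{p_\alpha>\beta/4\})$ with $0\le\varphi\le1$ and $\varphi=1$ on $\{p_\alpha\ge\beta/2\}$. For $\varepsilon<\beta/8$, let $p=p_\alpha\pm2\varepsilon\varphi$ and $\xi=(p,c_\alpha)$.

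Both $p$ and $p_\alpha$ are positive on the support of $\varphi$. The first component of (4.3) therefore equals

$$
c_\alpha\Big[\frac1\beta\chi_p(p-p_\alpha)-\operatorname{sign}_\beta(p)+\operatorname{sign}_\beta(p_\alpha)\Big]=-\frac{c_\alpha}\beta\,|p_\alpha-\beta|\,|\chi_p-\chi_{p_\alpha}| .
$$

By assumption, its $V^*$ norm is $O(\varepsilon^{1+\kappa})$. At each point of $\{\varepsilon/2<|p_\alpha-\beta|\le\varepsilon\}$, one of the two choices of $p$ gives $\chi_p\ne\chi_{p_\alpha}$. Testing with $\varphi$ shows that this set has measure $O(\varepsilon^\kappa)$. Summation over $\varepsilon,\varepsilon/2,\dots$ completes the proof. □

The first example shows that the set of dimension zero in Theorem 4.2 need be neither countable nor nowhere dense.

**Proposition 5.2.** *Let $\beta>0$. For all $z$ in a residual subset of $L^2(\Omega)$, the parameters at which (4.1) has no order larger than one form a residual subset of the open set $\{\alpha:\|p_\alpha\|_{L^\infty}>\beta\}$.*

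This open set contains all large $\alpha$ if $\|A^{-*}z\|_{L^\infty}>\beta$, because $p_\alpha\to A^{-*}z$ as $\alpha\to\infty$.

*Proof.* By (2.1), the set $O=\{(z,\alpha):\|p_\alpha\|_{L^\infty}>\beta\}$ is open. Let $O_j$ consist of those $(z,\alpha)\in O$ for which

$$
\big|\{0<\big||p_\alpha|-\beta\big|<\varepsilon\}\big|>\varepsilon^{1/j}\quad\text{for some }\varepsilon\in(0,1/j).
$$

By (2.1) and Fatou's lemma, $O_j$ is open. We show that it is dense in $O$.

Let $(z,\alpha)\in O$. By mollifying $p_\alpha$ near the compact set $\{|p_\alpha|\ge\beta/2\}$, we find $\tilde p$ arbitrarily close to $p_\alpha$ in $V$ which is smooth near a point $x_0$ with $|\tilde p(x_0)|=\beta$. Take a smooth function $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. For small $r$, set

$$
\varphi_r(x)=\psi\Big(\frac{\log|x-x_0|}{\log r}\Big).
$$

Then $\varphi_r=1$ on $B_{r^2}(x_0)$ and $\varphi_r=0$ outside $B_r(x_0)$. Moreover, $|\nabla^i\varphi_r|\le C|x-x_0|^{-i}|\log r|^{-1}$ for $i=1,2$. Since $n\ge2$,

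$$
\|\varphi_r(\tilde p-\tilde p(x_0))\|_{H^2}^2\le Cr^n+\frac{C}{|\log r|^2}\int_{r^2}^rs^{n-3}\,ds\to0\qquad\text{as }r\to0 .
$$

Choose first $r$ and then $\varepsilon<1/j$ small, with $\varepsilon^{1/j}<|B_{r^2}|$. The function

$$
\hat p=\tilde p-\varphi_r\big(\tilde p-\tilde p(x_0)-\varepsilon/2\big)
$$

is close to $p_\alpha$ in $V$ and satisfies $\big||\hat p|-\beta\big|=\varepsilon/2$ on $B_{r^2}(x_0)$. It is the adjoint state for the parameter $\alpha$ and the target

$$
\hat z=A^*\hat p+\alpha^{-1}N(\hat p)A^{-1}\operatorname{sign}_\beta(\hat p),
$$

which is close to $z$. Thus $O_j$ is dense in $O$.

By Lemma 5.1, no order larger than one holds on $\bigcap_jO_j$. The set $O\setminus\bigcap_jO_j$ is meager in $L^2\times(0,\infty)$. By the Kuratowski–Ulam theorem [12, Chap. 15], its section at $z$ is meager for all $z$ in a residual set. □

The second example shows that quadratic convergence can fail for a whole half-line of parameters. We construct a family of adjoint states which all touch the level $\beta$ tangentially.

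**Proposition 5.3.** *Let $A=-\Delta$ on the unit ball of $\mathbb R^n$, $n\in\{2,3\}$, and let $\beta>0$. There are a nonzero $z\in L^\infty(\Omega)$ and $\alpha_0>0$ such that (4.1) has no order larger than $3/2$ at any $\alpha>\alpha_0$.*

*Proof.* The operator $S=(AA^*)^{-1}$ has a positive kernel. It is bounded from $L^1$ to $C(\overline\Omega)$ and from $L^\infty$ to $C^2(\overline\Omega)$. Write $x=(x_1,x')$, and let

$$
B=\overline B_{2\delta}(0),\qquad Z=\{|x_1|\le\delta,\ |x'|\le\delta\}\subset\operatorname{int}B .
$$

*Step 1: a reference function.* We find $\delta>0$ and $p_0\in C_c^\infty(\Omega)$, with $\pm\beta$ as regular values, such that $h=S\operatorname{sign}_\beta(p_0)$ satisfies

$$
p_0>\beta\ \text{ and }\ S(\chi_{p_0}h)>0\ \text{ on }B,\qquad\pm h(\pm\delta,x')>0\ \text{ for }|x'|\le\delta.\tag{5.1}
$$

The function $h_1=S(\operatorname{sign}x_1)$ is odd in $x_1$. The maximum principle and Hopf's lemma on the half ball give $h_1>0$ for $x_1>0$ and $\partial_1h_1(0)>0$. Let $U$ equal $1$ on $B_{3\delta}(0)$, $0$ on $B'=B_\delta(e_1/2)$, and $\operatorname{sign}x_1$ elsewhere. Then $\|SU-h_1\|_{L^\infty}=O(\delta^n)=o(\delta)$.

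For small $\delta$, the function $SU$ therefore has the signs required of $h$ in (5.1) and is positive on $B'$. In particular, $S(\mathbf 1_{B'}SU)>0$ on $B$.

Approximate $2\beta U$ in $L^1$ by functions $p_0\in C_c^\infty(\Omega)$ that equal $2\beta$ on $B$. Then $\operatorname{sign}_\beta(p_0)\to U$ and $\chi_{p_0}\to\mathbf 1_{B'}$ in $L^1$. By Sard's theorem, we can multiply the approximations by factors tending to one so that $\pm\beta$ become regular values. A sufficiently close approximation satisfies (5.1).

*Step 2: convexity in $c$.* For $0\le c\le\bar c$, with $\bar c$ small, the contraction principle gives a unique $q_c\in C(\overline\Omega)$ with

$$
q_c=-cSu_c,\qquad u_c=\operatorname{sign}_\beta(p_0+q_c).
$$

The map $c\mapsto q_c$ is Lipschitz into $C(\overline\Omega)$ and hence, by this equation, into $C^2(\overline\Omega)$. As $\pm\beta$ are regular values of $p_0$, we have $\big|\{\big||p_0+q_c|-\beta\big|\le\varepsilon\}\big|\le C\varepsilon$ uniformly for small $c$. Thus $\chi^c:=\chi_{p_0+q_c}$ is Lipschitz in $c$ with values in $L^1$, and

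$$
u_{c'}-u_c=\beta^{-1}\chi^c(q_{c'}-q_c)+O(|c'-c|^2)\quad\text{in }L^1.
$$

Passing to the limit in difference quotients shows that $\dot q_c=\partial_cq_c$ exists in $C(\overline\Omega)$ and satisfies

$$
\dot q_c=-Su_c-\frac c\beta S(\chi^c\dot q_c),\qquad\dot q_0=-h .\tag{5.2}
$$

Subtract (5.2) for two parameters and absorb the term containing $c(\dot q_{c'}-\dot q_c)$. This shows first that $\dot q_c$ is Lipschitz in $c$, and then that

$$
\frac{\dot q_{c'}-\dot q_c}{c'-c}=\frac2\beta S(\chi_{p_0}h)+O(\bar c)\quad\text{in }C(\overline\Omega).
$$

By (5.1), we can decrease $\bar c$ so that the following hold on $[0,\bar c]$:

- The map $c\mapsto q_c(x)$ is strongly convex, uniformly in $x\in B$.
- We have $p_0+q_c>\beta$ on $B$.
- The function $\dot q_c$ changes sign on each segment $[-\delta,\delta]\times\{x'\}$ of $Z$.

*Step 3: the target.* Let $g(x)=\min_{0\le c\le\bar c}q_c(x)$ for $x\in B$. The minimizer $c(x)$ is Lipschitz, by strong convexity and because $\dot q_c$ is uniformly Lipschitz in $x$. Hence $\nabla g(x)=\nabla q_c(x)|_{c=c(x)}$ is Lipschitz.

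Choose $\psi\in C_c^\infty(\operatorname{int}B)$ with $0\le\psi\le1$ and $\psi=1$ near $Z$. Set

$$
\hat p_c=(1-\psi)p_0+\psi(\beta-g)+q_c,\qquad z=-\Delta\hat p_0\in L^\infty(\Omega).
$$

On $B$ we have $\hat p_c=(1-\psi)(p_0+q_c)+\psi(\beta+q_c-g)\ge\beta$, and elsewhere $\hat p_c=p_0+q_c$. Thus $\operatorname{sign}_\beta(\hat p_c)=u_c$, and for $c>0$ the pair $(\hat p_c,c)$ solves (OS) with $\alpha=N(\hat p_c)/c$. This expression is continuous in $c$ and tends to infinity as $c\downarrow0$. Every $\alpha>\alpha_0:=N(\hat p_{\bar c})/\bar c$ therefore arises from some $c\in(0,\bar c)$.

Fix such a $c$. Near $Z$, the function $\zeta=\hat p_c-\beta=q_c-g$ is nonnegative and of class $C^{1,1}$. By convexity, it vanishes exactly where $\dot q_c=0$. It thus has a zero on each of the above segments and grows at most quadratically from there. Consequently, $|\{x\in Z:\zeta\le\varepsilon\}|\ge\sqrt\varepsilon/C$ for small $\varepsilon$.

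By (5.2), $\Delta^2\dot q_c=-1$ in $\operatorname{int}B$. Hence $\dot q_c$ is analytic there and not identically zero, so its zero set is null. We obtain $|\{0<\hat p_c-\beta\le\varepsilon\}|\ge\sqrt\varepsilon/C$, and Lemma 5.1 excludes $\kappa>1/2$. □

## 6. Conclusion

For fixed $\beta>0$ and any nonzero target in $L^2$, the superlinear convergence proved in [4] improves to a q-order larger than one for all cost parameters outside a set of dimension zero. This exceptional set cannot be removed. The supremum of the orders that hold for every nonzero target and almost every $\alpha$, over the class of operators considered here, lies between $9/8$ and $3/2$. We have not determined its exact value, nor the behavior of the constants as $\beta\to0$.

## Appendix A. Proof of Proposition 3.1

Call $(w,v,f,\theta)$ *admissible* if it satisfies the hypotheses of Proposition 3.1 for the given $\Lambda$ and $\rho$. By interior regularity, $v$ is then continuous in $\Omega$. All cubes are closed and parallel to the axes, and $\|\cdot\|_F$ denotes the supremum norm on a set $F$.

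Let $Q(x,r)=x+[-r,r]^n$ and $r_0=\min(1,\rho/(2\sqrt n))$. For $x\in G$ and $0<r\le r_0$, define

$$
\omega(x,r)=\|w\|_{Q(x,r)}+r^2\|v\|_{Q(x,r)}+r^4 .
$$

This function is continuous and increasing in $r$, and $r^4\le\omega(x,r)\le2\Lambda+1$.

**Lemma A.1.** *Consider a sequence of admissible data, points $x_i\in G_i$ and radii $r_i\to0$ such that, for some $C_0$,*

$$
\omega_i(x_i,sr_i)\le C_0s^{9/2}\omega_i(x_i,r_i)\qquad\text{for }1\le s\le r_0/r_i .
$$

*Then a subsequence of $W_i=w_i(x_i+r_i\,\cdot)/\omega_i(x_i,r_i)$ converges locally uniformly on $\mathbb R^n$ to a nonzero polynomial of degree at most four.*

*Proof.* Put $Y_i=r_i^2v_i(x_i+r_i\,\cdot)/\omega_i(x_i,r_i)$ and $\tau_i=r_i^4/\omega_i(x_i,r_i)$. Then

$$
\|W_i\|_{Q(0,1)}+\|Y_i\|_{Q(0,1)}+\tau_i=1,\qquad\|W_i\|_{Q(0,s)}+\|Y_i\|_{Q(0,s)}\le C_0s^{9/2}\tag{A.1}
$$

for $1\le s\le r_0/r_i$. The rescaled equations are

$$
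A_i^*W_i=Y_i,\qquad A_iY_i=\tau_if_i(x_i+r_i\,\cdot)-r_i^4\theta_i(x_i+r_i\,\cdot)W_i .
$$

Here $A_i$ has leading coefficients $a_{jk}(x_i+r_i\,\cdot)$ and lower order coefficients of size $O(r_i)$.

Along a subsequence, $x_i\to x_\infty$, $\tau_i\to\tau$ and $f_i(x_i)\to f_\infty$, where $|f_\infty|\ge1/2$. By the Hölder bound, $f_i(x_i+r_i\,\cdot)\to f_\infty$ locally uniformly. Caccioppoli's inequality and the interior Hölder estimate [7, Thm. 8.24] give a further subsequence with $W_i\to P$ and $Y_i\to Y$, locally uniformly and weakly in $H^1_{\rm loc}$. With $A_\infty=-\sum a_{jk}(x_\infty)\partial_j\partial_k$, we obtain

$$
A_\infty P=Y,\qquad A_\infty Y=\tau f_\infty\qquad\text{in }\mathbb R^n .
$$

By (A.1), $P$ is a tempered distribution. Since $A_\infty^2P$ is constant and $A_\infty$ is elliptic, the Fourier transform of $P$ is supported at the origin. Hence $P$ is a polynomial, and its degree is at most four by (A.1). If $P=0$, then $Y=0$ and $\tau=0$, which contradicts the first relation in (A.1). □

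**Lemma A.2.** *For every $\vartheta>0$ there is $\ell_0\in(0,r_0]$ with the following property. For all admissible data and every cube $Q$ of side $\ell\le\ell_0$ that meets $G$, there is a polynomial $P$ of degree at most four such that*

$$
\|w-P\|_Q\le\vartheta\|w\|_Q,\qquad\text{and moreover}\qquad\|w\|_Q\ge\ell^5 .
$$

*Proof.* We first show that there is $C_0$ such that, for all admissible data and all $x\in G$,

$$
\omega(x,r')\le C_0(r'/r)^{9/2}\omega(x,r)\qquad\text{for }0<r\le r'\le r_0 .\tag{A.2}
$$

Otherwise, there are admissible data, points $x_i\in G_i$, radii $r_i$, and maximizers $R_i$ of $r\mapsto r^{-9/2}\omega_i(x_i,r)$ on $[r_i,r_0]$, such that

$$
R_i^{-9/2}\omega_i(x_i,R_i)\ge i\,r_i^{-9/2}\omega_i(x_i,r_i)\ge i .
$$

Since $\omega_i$ is bounded, $R_i\to0$. By maximality, Lemma A.1 applies with the radii $R_i$ and produces a nonzero polynomial $P$ of degree at most four. For $0<s\le1$ we have

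$$
\frac{\omega_i(x_i,sR_i)}{\omega_i(x_i,R_i)}\le\max\{s^{9/2},1/i\}.
$$

Indeed, the first bound holds by maximality if $sR_i\ge r_i$, and the second holds by monotonicity if $sR_i<r_i$. Hence $\|P\|_{Q(0,s)}\le s^{9/2}$ for all $s\le1$. This forces $P=0$, a contradiction, and (A.2) follows.

Now suppose that the lemma fails along cubes $Q_i$ of side $\ell_i\to0$, and pick $x_i\in Q_i\cap G_i$. By (A.2), Lemma A.1 applies with the radii $\ell_i$ and gives a nonzero limit polynomial $P$. The rescaled cubes are unit cubes in $Q(0,1)$, and the norm of $P$ on such cubes has a positive lower bound $2b$. For large $i$ in the subsequence,

$$
\|w_i\|_{Q_i}\ge b\,\omega_i(x_i,\ell_i)\ge b\ell_i^4\ge\ell_i^5 .
$$

On $Q_i$, the function $w_i$ differs from a polynomial of degree at most four by $o(\omega_i(x_i,\ell_i))$. Both conclusions thus hold for large $i$, a contradiction. □

*Proof of Proposition 3.1.* We use the Remez inequality of Brudnyi and Ganzburg [2]. For a polynomial $P$ of degree at most four, a cube $Q$ and a measurable set $F\subset Q$ with $|F|>0$, it states that

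$$
\|P\|_Q\le\big(4n|Q|/|F|\big)^4\|P\|_F .\tag{A.3}
$$

For $P\neq0$, this gives $|\{x\in Q:|P|\le s\|P\|_Q\}|\le4ns^{1/4}|Q|$. Fix $\sigma'\in(\sigma,1/4)$. Integration yields

$$
\int_Q|P|^{-\sigma'}dx\le C_1|Q|\,\|P\|_Q^{-\sigma'},\qquad C_1=C_1(n,\sigma')\ge1 .\tag{A.4}
$$

Choose an integer $m\ge2$ with $2C_1\le m^{\gamma(\sigma'-\sigma)}$. Let $\ell_0$ be given by Lemma A.2 for $\vartheta=\frac14(4nm^n)^{-4}$.

Take a cube $Q$ of side at most $\ell_0$ that meets $G$, and let $P$ be its approximating polynomial. Then $\|P\|_Q\ge\frac12\|w\|_Q>0$. Divide $Q$ into $m^n$ congruent cubes $Q'$. By (A.3),

$$
\|w-P\|_Q\le2\vartheta\|P\|_Q\le\tfrac12\|P\|_{Q'},
$$

so that $\|w\|_{Q'}\ge\frac12\|P\|_{Q'}$. With (A.4), we obtain

$$
\sum_{Q'}|Q'|\,\|w\|_{Q'}^{-\sigma'}\le2^{\sigma'}\int_Q|P|^{-\sigma'}dx\le2C_1|Q|\,\|w\|_Q^{-\sigma'}.\tag{A.5}
$$

Let $\mathcal Q_i$ be the family of cubes of the standard grid of side $\ell_0m^{-i}$ that meet $G$. These cubes lie in $\Omega$, and for $i\ge1$ their parents belong to $\mathcal Q_{i-1}$. Iterating (A.5) and using the lower bound in Lemma A.2 on $\mathcal Q_0$, we find

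$$
\sum_{Q\in\mathcal Q_i}|Q|\,\|w\|_Q^{-\sigma'}\le(2C_1)^i\,|\Omega|\,\ell_0^{-5\sigma'}.
$$

It suffices to consider $0<\eta<1$. Let $i$ be the smallest integer with $m^{-i\gamma}\le\eta$. If $Q\in\mathcal Q_i$ contains a point where $|w|\le\eta$, then $\|w\|_Q\le C\eta$ by Hölder continuity. The choice of $m$ and the minimality of $i$ give $(2C_1)^{i-1}\le\eta^{-(\sigma'-\sigma)}$. Therefore

$$
|\{x\in G:|w(x)|\le\eta\}|\le C\eta^{\sigma'}(2C_1)^i\le C\eta^\sigma .\qquad\square
$$
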